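# Limited Priority Level DAG Scheduling: The Threshold for Beating Graham's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel real-time workloads are commonly modeled as directed acyclic graphs (DAGs) and dispatched by list scheduling with static priorities. One priority level gives Graham's factor 2 with respect to the optimal makespan. Parallel path progression scheduling uses two levels. This paper determines how many levels are needed to improve the factor 2.

We study one DAG job with $n$ subtasks under preemptive list scheduling, with arbitrary tie-breaking and early completion. Subtasks may be cut into segments of different priority. Let $\alpha=\log K/\log n$. For large $n$ and $\log^7 n\le K\le n$, we show that the best assignment with $K$ levels has a worst-case ratio, over all DAGs and processor counts, between $2-O(\sqrt{\alpha\log(2/\alpha)})$ and $2-\Omega(\sqrt\alpha)$. Hence Graham's factor can be improved by a constant if and only if polynomially many levels are available. The negative result is unconditional and holds for series-parallel DAGs. The positive result uses segments and computes the priorities in polynomial time from a given optimal schedule. We also show that two levels improve the factor by only $n^{-\Theta(1)}$, whereas three levels improve it by $(\log n)^{-\Theta(1)}$.

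## I. Introduction

A list scheduler always runs the pending subjobs of highest priority. It needs no time table and adapts to subjobs that finish early, which makes it the usual dispatcher for DAG tasks. Graham [1] showed that on $M$ processors it is within a factor $2-1/M$ of the optimal makespan, whatever the priorities are. In a hard real-time system this factor is paid for in reserved processor time.

Much recent work reduces the intra-task interference behind this factor by choosing priorities carefully [2], [3], [4]. These methods generally give each subtask its own priority, whereas operating systems and hardware queues often offer only a few levels. Ueter, Günzel, von der Brüggen and Chen [5] asked for minimal scheduling properties that guarantee the parallel progress of several paths. They obtained a multi-path response time bound from just two levels. Bounds of this form also hold for every work-conserving scheduler [6], [7].

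These results leave open what a limited number of levels can achieve at all. Can two levels, or any fixed number, keep every DAG close to its optimum, given the best assignment and an exact analysis? If not, how many levels does it take to move away from the factor 2?

We show that polynomially many levels are necessary, and that they are sufficient when subtasks may be cut into segments. The statements concern the true worst-case response time, under arbitrary tie-breaking and early completion, in the worst case over DAGs and processor counts. The negative result therefore cannot be avoided by a sharper analysis or by more computation.

**Contributions.** We prove the following results, which Theorem 3 states precisely.

- In Section III, we construct series-parallel DAGs on which every assignment with $n^{o(1)}$ levels has a worst-case response time of $2-o(1)$ times the optimum. The number of processors is polylogarithmic in $n$.
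- In Section IV, we extend the envelope analysis of list scheduling by letting the envelope jump between incomparable subjobs. This gives a response time bound that accounts for work which cannot delay the envelope.
- In Section V, we convert any preemptive schedule of length $T$ into segments with $K$ priority levels. For $\log^7n\le K\le n$, the response time is at most $(2-\Omega(\sqrt{\log K/\log n}))\,T$. The improvement matches the negative result up to a factor $O(\sqrt{\log(2/\alpha)})$, where $\alpha=\log K/\log n$.

## II. Task Model and Problem Description

We consider one job of a DAG task on $M$ dedicated identical processors. We write $\log$ for the binary logarithm.

**DAG.** The task is a DAG $G=(V,E)$ with at most $n$ subtasks. Subtask $v$ has worst-case execution time (WCET) $vol(v)>0$, and the volume of a set is the sum of its WCETs. We write $x\prec y$ if $x$ is a proper ancestor of $y$. For sets, $X\prec Y$ means that $x\prec y$ for all $x\in X$ and $y\in Y$. The optimum $OPT$ is the minimum length of a preemptive schedule in which every subtask takes its WCET.

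**Definition 1 ($K$-Level Assignment).** A *$K$-level assignment* $\Pi$ replaces each subtask by a chain of one or more *segments*, whose positive WCETs sum to that of the subtask. It gives each segment a priority in $\{1,\dots,K\}$. Larger values mean higher priority.

Ordinary subtask priorities are the special case of one segment per subtask. An assignment never adds a constraint between different subtasks.

**Definition 2 (List-FP Execution).** In an *execution*, each segment has an execution time between $0$ and its WCET. It arrives when its predecessors have finished, and is pending until it has received its execution time. In particular, a segment with execution time $0$ finishes on arrival. At every time, the $M$ pending segments of highest priority run, or all of them if fewer are pending. Ties are broken arbitrarily, with finitely many preemptions.

Let $R(\Pi)$ be the supremum of the response time over all executions. Let $R_K$ be the infimum of $R(\Pi)$ over all $K$-level assignments. For the gang reservations of [5], $R(\Pi)$ is exactly the smallest safe budget of an $M$-gang.

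**One level.** Every execution is work-conserving, so Graham's bound [1] gives
$$R(\Pi)\le(2-1/M)\,OPT. \tag{1}$$
If $M\ge n$, no segment ever waits and $R(\Pi)=OPT$.

**Many levels.** Between two consecutive finishing times of a preemptive schedule, the subtasks that run are pairwise incomparable. McNaughton's wrap-around rule [8] rearranges them into at most $n+1$ *stretches*, in each of which the running set is constant. Every preemptive schedule thus has a version of the same length with at most $2n^2$ stretches, which we call a *template*.

Cut the subtasks at the stretch boundaries and give the stretches decreasing priorities. By induction, every segment finishes no later than in the template. Hence $2n^2$ levels attain $OPT$.

**Problem.** We study the improvement over the factor 2 that $K$ levels can always guarantee:
$$\gamma(n,K):=2-\sup\frac{R_K}{OPT}.$$
The supremum is over all DAGs with at most $n$ subtasks and all $M$. The function $\gamma$ is nondecreasing in $K$, and $1/n\le\gamma(n,K)\le1$.

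**Theorem 3 (Value of $K$ Priority Levels).** There are constants $c,C>0$ such that the following holds for all sufficiently large $n$, with $\alpha=\log K/\log n$.

1. If $\log^7n\le K\le n$, then
$$c\sqrt\alpha\;\le\;\gamma(n,K)\;\le\;C\sqrt{\alpha\log(2/\alpha)}.$$
The right inequality holds for all $2\le K\le n$.
2. If $K\ge3$, then $c/\log^6n\le\gamma(n,K)\le CK\log\log n/\log n$.
3. For two levels, $1/n\le\gamma(n,2)\le Cn^{-1/5}$.

In particular, $\gamma(n,K(n))\to0$ if and only if $K(n)=n^{o(1)}$.

Section III proves the upper bounds on $\gamma$. Sections IV and V prove the lower bounds.

## III. Limits of Few Priority Levels

We write $X;Y$ for series composition and $X\parallel Y$ for parallel composition. The constructions have an integer parameter $P<M$. A *batch of length $\omega$* consists of $PM$ parallel subtasks of WCET $\omega/M$. It has volume $P\omega$ and fits on $P$ processors in time $\omega$.

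To *drain* a batch, we give its subtasks their full WCETs until fewer than $M$ of them are unfinished. At that instant the remaining ones finish early. Until then the batch keeps at least $M$ segments pending, and at least a fraction $1-1/P$ of its volume is executed. The same holds if one subtask is set aside and the others are drained.

Formally, a segment that is waiting at the last instant of a drain has finished when it last ran, or on arrival. This changes neither the running segments nor the finishing time of the batch.

### A. Two Levels

The first construction shows the basic conflict. Work of high priority can delay a long path, and work of low priority can be delayed at the start of one.

**Theorem 4 (Two Levels).** For every integer $B\ge2$, there are a series-parallel DAG with $O(B^5)$ subtasks and a processor count such that $R_2\ge(2-2/B)\,OPT$.

*Proof.* Let $P=B^2$ and $M=P+B$. Take a chain $v_1,\dots,v_B$ of unit subtasks. For each $i$, add a batch $W_i$ of length $1$ with the same predecessors as $v_i$. For $i<B$, it is followed by a *tail* subtask of WCET $B-i$. Running $v_i$ and $W_i$ during $[i-1,i)$ shows that $OPT=B$.

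Fix an assignment, and let $W_i$ be the first batch that contains a segment of priority $1$. For each $j<i$, drain $W_j$ while $v_j$ waits, and then run $v_j$ alone. The tails of these batches take time $0$. If there is no such $i$, do this for all $j$.

Otherwise, give $v_i,\dots,v_B$ time $0$, so that $W_i,\dots,W_B$ arrive together. Set aside a subtask of $W_i$ with a segment of priority $1$, and give its other segments time $0$. This segment waits while all remaining batches are drained. Then it runs, followed by the tail of $W_i$. The other tails take time $0$.

In both cases the response time is at least $B-1+B(P-1)/M=2B-2$. ∎

This proves part 3 of Theorem 3.

### B. The Nested DAG

Fix integers $D\ge4$ and $k\ge1$. Let $P=D^3$ and $M=k(P+D^2)$.

A *block* of height $0$ is a single subtask of WCET $M$, called a *leaf*. A *window* of height $j\ge1$ consists of $D$ blocks of height $j-1$ in series. Its length is $\omega_j=MD^{3j-2}$.

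A block of height $j$ is built from $D^2$ windows $L_1,\dots,L_{D^2}$ of height $j$. Let $H_{D^2-D+1}$ be the series composition of the last $D$ windows. For $i=D^2-D,\dots,1$, let
$$H_i=(L_i\,;H_{i+1})\parallel(\mathit{hold}_i\,;W_i\,;\mathit{tail}_i).$$
Here $\mathit{hold}_i$ is a subtask of WCET $2\omega_j$, $W_i$ is a batch of length $\omega_j$, and $\mathit{tail}_i$ is a subtask of WCET $(D^2-i-2)\omega_j$. The block is $H_1$.

We say that $W=W_i$ *belongs to* this block and has height $j$. Its *window* is $L(W)=L_i$ and its *scope* is $H(W)=H_i$. The scope has length $|H(W)|=(D^2-i+1)\omega_j$, and the tail accounts for at least a fraction $1-3/D$ of this length. Any two scopes are nested or disjoint.

The DAG is a block of height $k$. Since $PM\le\frac54kD^6$, the number of its subtasks is at most
$$D^{3k}+\sum_{j=1}^kD^{3(k-j)+2}(PM+2)\le kD^{3k+6}\le D^{10k}.$$

The leaves form a chain of length $T=MD^{3k}$. To obtain a schedule of length $T$, run each $W_i$ on $P$ processors during $L_{i+2}$. Each height then needs at most $P+D^2-D$ processors, and the leaves need one more. Hence $OPT=T$. The batches of each height have total volume $(1-1/D)PT$.

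### C. Selecting the Batches to Delay

Fix a $K$-level assignment and a threshold $\theta\ge0$. The *rank* $r(W)$ of a batch is the lowest priority of any of its segments. Let $S(W)$ be the set of batches in $H(W)$ other than $W$. We call $W$ *low* if the batches in $S(W)$ of rank at most $r(W)$ have volume at most $\theta kP\,|H(W)|$.

Order all batches by increasing rank, then by increasing scope length, and then arbitrarily. The *anchor* of a window of height at least $2$ is its first batch in this order. Every other batch in the scope of an anchor has a larger rank, so anchors are low.

Among the $D$ blocks that form such a window, the one containing the anchor is *reserved*. A batch is *eligible* if it is an anchor, or if it is low and belongs to a block that is not reserved. The *victims* are the eligible batches with inclusion-maximal scopes. Their scopes are disjoint.

We need the following property:

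> (∗) If a window $L$ of height at least $2$ is not contained in a victim's scope, then its anchor is a victim.

To see this, note that the anchor of $L$ is also the anchor of every smaller window that contains it. So every block inside $L$ that contains it is reserved, and no other batch belonging to such a block is eligible. Any other scope that contains the anchor contains all of $L$.

The following batches are *executed*:

- the victims;
- each batch in the scope of a victim whose rank exceeds that of the victim;
- each batch $W$ of height at least $2$ outside all victims' scopes whose rank is at least that of the anchor of $L(W)$.

In the third case $L(W)$ is not contained in a victim's scope, since otherwise $W$ would be too. By (∗) its anchor is a victim, and we say that $W$ is *attached* to this victim. All other batches are *dropped*.

**Lemma 5 (Dropped Volume).** The dropped batches have volume at most $(1/D+\varepsilon)\,kPT$, where
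$$\varepsilon=\frac1k+\theta+\frac{3\ln K}{\theta k}\quad\text{if }\theta>0,\qquad\varepsilon=\frac Kk\quad\text{if }\theta=0.$$

*Proof.* Victims are low, so the dropped batches in their scopes have volume at most $\theta kPT$. The batches of height $1$ have volume at most $PT$. At most a fraction $1/D$ of the blocks of each height is reserved, so the batches belonging to reserved blocks have volume at most $kPT/D$.

Call the remaining dropped batches *blocked*. A blocked batch $W$ has height $j\ge2$ and is not low. Moreover, all batches in $L(W)$ have rank greater than $r(W)$.

**Case $\theta=0$.** Consider the nested blocks that contain a fixed leaf, from the outside in. Their minimum rank never decreases, and it increases whenever we enter the window of a blocked batch. So each leaf lies in at most $K-1$ such windows. The volume of a batch is $P$ times the length of its window. The blocked volume is therefore at most $(K-1)PT$.

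**Case $\theta>0$.** For a set $S$ of batches, let $\mu_S$ be the distribution of the rank of a batch drawn from $S$ in proportion to volume. Let $\Phi(S)$ be $vol(S)$ times the entropy of $\mu_S$, in nats. For every partition of $S$ into sets $S_i$,
$$\Phi(S)-\sum_i\Phi(S_i)=\sum_ivol(S_i)\,\mathrm{KL}(\mu_{S_i}\,\|\,\mu_S),$$
where $\mathrm{KL}\ge0$ denotes relative entropy.

Identify windows and scopes with the sets of batches in them. Together with the sets $S(W)$ and the singletons, they form a laminar family. For $W$ of height at least $2$, the set $L(W)$ is a child of $S(W)$ in this family. Summing the identity over the family gives
$$\sum_{W\text{ blocked}}vol(L(W))\,\mathrm{KL}(\mu_{L(W)}\,\|\,\mu_{S(W)})\le kPT\ln K. \tag{2}$$

Let $W$ be blocked and of height $j$. We have $vol(S(W))\le jP\,|H(W)|$. As $W$ is not low, $\mu_{S(W)}$ gives probability more than $\theta k/j$ to the ranks up to $r(W)$. The distribution $\mu_{L(W)}$ gives them probability $0$. So the relative entropy is at least $-\ln(1-\theta k/j)\ge\theta k/j$.

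Also, $vol(L(W))=(j-1)(1-1/D)\,vol(W)$. The term of $W$ in (2) is thus at least $\theta k\,vol(W)/3$. The blocked volume is therefore at most $3PT\ln K/\theta$. ∎

### D. A Slow Execution

**Theorem 6 (Few Levels).** For every $K\ge2$, the nested DAG satisfies
$$\frac{R_K}{OPT}\ge2-\frac7D-\min\left\{\frac Kk,\;6\sqrt{\frac{\ln K}k}\right\}.$$

*Proof.* Fix an assignment and select the victims as above. The victims' scopes and the leaves outside them are totally ordered by $\prec$. We execute them in this order, one *phase* for each.

The following subtasks may take positive time:

- the leaves outside the victims' scopes;
- the subtasks of executed batches;
- the tails of victims;
- the holds of attached batches.

All other subtasks take time $0$. The hold of an attached batch $W$ arrives with the first phase in $L(W)$. We let it finish when the phase of its victim starts, and verify below that its WCET permits this. At most one hold per height is pending at any time.

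**Leaf phase.** The leaf takes its WCET. At most $k+1\le M$ segments are pending, so all of them run.

**Victim phase.** In the victim $W$, choose a segment $x$ of priority $r(W)$ and give it its WCET. The other segments of its subtask take time $0$. The segment $x$ and all batches attached to $W$ arrive at the start of the phase.

We first drain the rest of $W$, the batches attached to $W$, and the executed batches in $S(W)$. We call this the *burst*. None of these subtasks is a descendant of $x$. Throughout the burst, an unfinished one of these batches that is minimal under $\prec$ has therefore arrived. It has at least $M$ pending segments other than $x$, all of priority at least $r(W)$. We break ties against $x$, so $x$ waits for the whole burst.

Then $x$ runs, followed by the tail of $W$ with its full WCET. During this part all pending segments run.

**The holds are long enough.** Let $W$ be attached and of height $j$. Consider the phases in $L(W)$ before that of its anchor. Suppose that a batch outside $L(W)$ is attached to a victim inside $L(W)$. The window of that batch contains $L(W)$, so its anchor is the anchor of $L(W)$. Hence the phases under consideration execute only batches inside $L(W)$.

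These batches have volume at most $kP\omega_j$. A burst executes them on at least $M-k\ge kP$ processors, so the bursts take time at most $\omega_j$ in total. Apart from its burst, a phase is no longer than its leaf or scope. The hold is thus pending for at most $2\omega_j$ time units. It also runs at the end of each of these phases, so it can finish at the required instant.

**Response time.** Leaves and tails run for at least $(1-3/D)T$ time units outside the bursts. By Lemma 5, the bursts take at least
$$\Big(1-\frac1P\Big)\Big(1-\frac2D-\varepsilon\Big)\frac{kPT}M.$$
Since $kP/M\ge1-1/D$, the response time is at least $(2-7/D-\varepsilon)T$. The choices $\theta=0$ and $\theta=\sqrt{3\ln K/k}$ give the claim. ∎

We now derive the remaining upper bounds in Theorem 3. Let $k=\lfloor\log n/(10\log D)\rfloor$. For part 2, take $D=\lceil\log n\rceil$. For part 1, take $D=\lceil\alpha^{-1/2}\rceil$ if $\alpha\le1/16$. For larger $\alpha$ the bound follows from $\gamma\le1$. In both constructions $M=O(\log^4n)$.

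If no subtask is cut, the proofs of Theorems 4 and 6 only use ties between subtasks that arrive at the same instant. For ordinary subtask priorities, both theorems therefore also hold when each level is served in first-in-first-out order and simultaneous arrivals are ordered arbitrarily.

## IV. Envelopes with Jumps

The usual analysis follows the *envelope* of an execution, which is the chain of last-finishing predecessors [1], [5]. Whenever the envelope waits, all processors execute other work. To improve on (1), we identify work that cannot run at these times. If such work can run only because it is far behind the template, we let the envelope jump to it, which shortens the envelope.

**Cells.** Fix a template of length $T$. We assume that $M\le n$ and that $n$ is large. Let $\delta=T/(2n^4)$. Cut each stretch into *slots* of length $\delta$, the last one possibly shorter. The number $N$ of slots satisfies $2n^4\le N\le2n^4+2n^2$.

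Cut the subtasks at the slot boundaries and call the resulting segments *cells*. Let $\Omega$ be the set of cells, and let $t(x)$ be the slot of cell $x$. Each cell has WCET at most $\delta$, and each slot holds at most $M$ cells. Thus $|\Omega|\le MN\le n^6$. Also, $x\prec y$ implies $t(x)<t(y)$.

We order the cells by slot, and arbitrarily within a slot. If $g$ cells lie between $x$ and $y$ in this order, then at least $g-2M$ of them lie in slots strictly between $t(x)$ and $t(y)$.

**Definition 7 (Scheme).** A *scheme* on $U\subseteq\Omega$ consists of a set of *marked* cells in $U$, an integer label $\pi(x)$ for each marked cell, and a relation $\to$ on the marked cells. For marked cells, $y\prec x$ must imply $y\to x$, and $y\to x$ must imply $t(y)<t(x)$.

A *route* is a possibly empty sequence $x_1\to\dots\to x_p$. A step with $x_i\not\prec x_{i+1}$ is a *jump*. It *skips* the cells in the slots strictly between $t(x_i)$ and $t(x_{i+1})$.

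The cell $x_i$ *exposes* a marked cell $y$ if all of the following hold:

- (E1) $\pi(y)\ge\pi(x_i)$;
- (E2) $y\not\to x_i$;
- (E3) $x_j\not\prec y$ for all $j\ge i$.

The *gain* of a route is the number of marked cells that it does not expose plus the number of cells of $U$ that it skips. The gain of the scheme is the minimum gain of a route.

A scheme defines an assignment. The labels are the priorities of the marked cells, and all unmarked cells share one additional, highest level. The relation $\to$ is used only in the analysis.

**Theorem 8 (Response Time Bound).** The assignment of a scheme on $\Omega$ with gain $g$ satisfies
$$R(\Pi)\le\delta\Big(N+\frac{|\Omega|-g}M\Big).$$

*Proof.* Fix an execution with arrival times $a_x$ and finishing times $f_x$. We construct a walk backwards in time. Its state is a cell $x$ and a time $\tau\in[a_x,f_x]$. We start with a cell that finishes last, at its finishing time.

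- Suppose that at some time in $[a_x,\tau)$ the cell $x$ waits while a cell $y$ with $y\to x$ runs. Let $\tau'$ be the supremum of these times. We continue at time $\tau'$ with such a cell $y$ that runs just before $\tau'$.
- Otherwise let $\tau'=a_x$. We continue at time $\tau'$ with a predecessor of $x$ that finishes at $\tau'$, or stop if $x$ has no predecessor.

In both cases we say that $x$ is *in charge* during $[\tau',\tau)$. The slots decrease along the walk, so it ends. The intervals partition the response time, and the cell in charge is always pending.

In increasing slot order, the marked cells of the walk form a route. Every jump of this route is a single step of the first kind. If the route skips $\sigma$ cells, the walk therefore misses at least $\sigma/M$ slots. The cell in charge thus runs for at most $\delta(N-\sigma/M)$ time units in total.

Whenever the cell $x$ in charge waits, $M$ other cells run. Suppose that one of them, $y$, is marked. Its priority is at least that of $x$, so $x$ is marked and (E1) holds. The choice of $\tau'$ gives (E2). The route cells from $x$ onwards are still unfinished, which gives (E3).

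Hence only unmarked or exposed cells run at these times. If $\nu$ marked cells are not exposed, the waiting time is at most $\delta(|\Omega|-\nu)/M$. The claim follows from $\sigma+\nu\ge g$. ∎

We use two basic constructions of schemes. The first one reuses labels.

**Lemma 9 (Series Composition).** Let $U_1\prec\dots\prec U_q$ be subsets of $U$ that have schemes with at most $\lambda$ labels and gains $g_1,\dots,g_q$. Then $U$ has a scheme with at most $\lambda$ labels and gain at least $\sum_ig_i$.

*Proof.* Use the labels $1,\dots,\lambda$ in every scheme, take the union, and add $\prec$ to the relation. A route restricts to a route in each $U_i$. A cell of an earlier set cannot expose a cell of $U_i$, by (E3). A cell of a later set cannot do so, by (E2). ∎

The second construction obtains gain from incomparable cells. A *split pair of size $h>0$* in $U$ is a pair $(A,Z)$ of subsets of $U$ with three properties:

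- $|A|\ge h$ and $|Z|\ge h$;
- at least $h$ cells of $U$ lie in slots after all slots of $A$ and before all slots of $Z$;
- no cell of $A$ is an ancestor of a cell of $Z$.

A sequence of split pairs is *separated* if all slots of each pair precede all slots of the next.

**Lemma 10 (Split Pairs).** A separated sequence of $q$ split pairs with total size $g$ yields a scheme with $2q$ labels and gain at least $g$.

*Proof.* Mark the sets $A_1,Z_1,A_2,Z_2,\dots$ and give them decreasing labels. Let $y\to x$ if $y\prec x$ or if $y$ lies in an earlier set than $x$. By (E1) and (E2), a cell can only be exposed by a cell of its own set.

If a route misses $A_i$ or $Z_i$, that whole set is not exposed. Otherwise the route steps from $A_i$ to $Z_i$. This step is a jump and skips the cells between them. In both cases the pair contributes at least its size. ∎

## V. Priority Assignment Algorithm

Let $\Lambda$ be an integer with $6\log n\le\Lambda\le n^{1/6}$. Then $\Lambda$ is large and $|\Omega|\le2^\Lambda$. A set of cells is *small* if it has at most $M\Lambda^5$ elements.

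Let $\chi(U)$ be the largest total size of a sequence $X_1\prec X_2\prec\cdots$ of small subsets of $U$. If $U$ is small, then $\chi(U)=|U|$. If $U_1\prec\dots\prec U_q$ are subsets of $U$, then $\sum_i\chi(U_i)\le\chi(U)$. Moreover,
$$\chi(\Omega)\le2N. \tag{3}$$
Indeed, cells of different subtasks in one stretch are incomparable. Within a stretch, the cells of such a sequence therefore either belong to one subtask or all lie in one set $X_i$. This gives $\chi(\Omega)\le N+2n^2M\Lambda^5\le2N$.

### A. Split Pairs or a Series Decomposition

**Lemma 11 (Decomposition).** Let $U\subseteq\Omega$ have $u>M\Lambda^5$ cells, and let $\theta\ge10/\Lambda$. One of the following can be found in polynomial time:

- (i) a separated sequence of at most $\Lambda^5/2$ split pairs in $U$ with total size at least $\theta u$;
- (ii) subsets $C_1\prec\dots\prec C_m$ of $U$, each with $b=\lceil u/\Lambda^3\rceil$ cells, such that $mb\ge(1-400\theta)u$.

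*Proof.* We first assume that (i) is impossible and prove that (ii) exists. Let $s=48\lceil u/\Lambda^5\rceil$, so that $48M\le s\le96u/\Lambda^5$. An *interval* is a set of consecutive cells of $U$. Cut $U$ into intervals of $s$ cells, called *layers*, and discard the remainder.

**Safe layers.** An interval $J$ is *broken* if $|J|\ge s$ and $J$ contains a split pair of size $|J|/80$. A layer is *safe* if it is not contained in a broken interval.

Take a minimal family of broken intervals that covers all broken intervals, sorted from left to right. Members two apart are disjoint. Since each member spans at least three slots, members four apart have separated split pairs. The family thus splits into four separated sequences, each with at most $u/s$ pairs. As (i) fails, the unsafe layers contain at most $320\theta u$ cells.

**Large sets are connected.** We claim the following.

> (†) Let $Y$ and $Y'$ be safe layers, in this order, with at least one layer between them. If $A\subseteq Y$ and $Z\subseteq Y'$ have at least $s/16$ cells each, then some cell of $A$ is an ancestor of some cell of $Z$.

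Number the cells between $Y$ and $Y'$ from $1$ to $e$. The number $e$ is a positive multiple of $s$. For an integer $r$ with $s/4\le r\le e/3$, let $F_r$ consist of the cells $r+1,\dots,2r$. We show by induction on $r$ that more than half of $F_r$ has an ancestor in $A$.

Otherwise, a set $Z'\subseteq F_r$ of at least $r/2$ cells has no ancestor in $A$. Let $J$ be the interval from the start of $Y$ to the end of $F_r$, so that $|J|=s+2r$.

- If $r\le2s$, then $(A,Z')$ is a split pair of size $s/16\ge|J|/80$.
- If $r>2s$, let $A'$ be the set of cells in $F_{\lfloor r/4\rfloor}$ with an ancestor in $A$. By induction $|A'|\ge r/10$. Then $(A',Z')$ is a split pair of size $r/10\ge|J|/80$.

In both cases $J$ is broken, which contradicts the safety of $Y$.

For $r=e/3$, the set $F_r$ is the middle third. More than half of it has an ancestor in $A$. By symmetry, more than half of it has a descendant in $Z$. This proves (†).

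**Single cells reach large sets.** Let $Y_1,\dots,Y_q$ be the safe layers. We define sets $B_i\subseteq Y_i$ for $i=q,\dots,1$. Let $B_i=\emptyset$ if $i+2>q$. Otherwise, for $X\subseteq Y_i$, let $\Gamma(X)$ be the set of cells in $Y_{i+2}\setminus B_{i+2}$ with an ancestor in $X$. Let $B_i$ be a largest set $X$ with $|X|\le s/8$ and $|\Gamma(X)|\le2|X|$.

More than $s/2$ cells of $Y_{i+2}$ have no ancestor in $B_i$. Hence $|B_i|<s/16$ by (†). The maximality of $B_i$ now gives
$$|\Gamma(X)|>2|X|\quad\text{for all nonempty }X\subseteq Y_i\setminus B_i\text{ with }|X|\le s/16. \tag{4}$$

A nonempty $B_i$ forms a split pair of size $|B_i|$ with those cells of $Y_{i+2}$, because $Y_{i+1}$ lies between them. Pairs with the same index modulo $4$ are separated. As (i) fails, $\sum_i|B_i|\le4\theta u$.

Define sets $B'_i$ in the same way with the order reversed. Remove all $B_i$ and $B'_i$ from the safe layers. At least $(1-328\theta)u-s$ cells remain.

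Let $x\in Y_i$ and $y\in Y_{i'}$ be remaining cells with $i'-i\ge4\Lambda+2$. By repeated use of (4), $x$ has at least $s/16$ descendants in a layer $Y_{i+2j}$ with $j\le\Lambda$. Likewise, $y$ has at least $s/16$ ancestors in a layer $Y_{i'-2j'}$ with $j'\le\Lambda$. By (†), $x\prec y$.

**The sets $C_i$.** Scan the remaining cells in order. Alternately keep $b$ cells as the next set $C_i$ and discard $5\Lambda s$ cells. Discard an incomplete last set. Then $C_1\prec\dots\prec C_m$, and
$$u-mb\le328\theta u+s+b+\frac{5\Lambda s}b\,u\le328\theta u+\frac{481u}\Lambda\le400\theta u.$$

**Running time.** The algorithm keeps a list of broken intervals with their split pairs, and treats a layer as safe if it lies in no listed interval. It also keeps sets $B_i$ with $|B_i|<s/16$ and $|\Gamma(B_i)|\le2|B_i|$, and likewise $B'_i$. Initially the list and the sets are empty.

While there are remaining cells $x,y$ as above with $x\not\prec y$, it follows the argument for these two cells. One of the steps must fail on explicit sets. If (4) fails for $X$, it adds $X$ to $B_i$, or to $B'_i$ in the reversed case. This preserves all inequalities on $\Gamma$. If the enlarged set reaches size $s/16$, or if the last step fails, the algorithm has a violation of (†). The proof of (†) then produces a broken interval containing a layer that was safe. The algorithm lists this interval and empties all $B_i$ and $B'_i$.

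There are at most $u$ such restarts, with at most $2u$ enlargements between two of them. At the end, either the stored split pairs give (i), or the counts above hold and give (ii). ∎

### B. Collecting Gain from Many Scales

In case (ii) we can reuse the labels in all sets $C_i$, but we lose the other cells. If the loss is a fraction of order $\theta$ in every round, then $z$ rounds only allow $\theta=O(1/z)$. The next lemma reaches $\theta=\Omega(1/\sqrt z)$. It shows that either the loss can be reduced to $O(\theta^2)$, or the lost cells produce enough gain to compensate for it.

Let $\kappa=10^5$, $c_0=1/(40\kappa)$, and
$$f(u)=\frac{c_0}{\sqrt{\max\{1,\log_\Lambda u\}}}.$$

**Lemma 12 (Recursive Scheme).** Every set $U\subseteq\Omega$ of $u\ge1$ cells has a scheme with at most $\Lambda^5+\Lambda^3\log_\Lambda u$ labels and gain at least $f(u)\,u-c_0\chi(U)$. It can be found in polynomial time.

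*Proof.* We use induction on $u$. If $U$ is small, the claimed gain is not positive and we mark nothing.

Otherwise let $\theta=f(u)$. Then $\theta\ge c_0/\sqrt\Lambda\ge10/\Lambda$, and we apply Lemma 11. In case (i), Lemma 10 gives the scheme. So assume case (ii). We call the cells of $C_1,\dots,C_m$ *spine* cells. We have $mb\ge u/2$ and $\Lambda^3/4\le m\le\Lambda^3$.

**Frames.** Partition $U$ into intervals $I_1,\dots,I_m$ with $C_i\subseteq I_i$. A range of $\ell$ consecutive indices is *heavy* if its intervals contain more than $\kappa\theta\ell b$ non-spine cells. There are at most $800\theta mb$ non-spine cells. A minimal cover of the heavy ranges by heavy ranges uses each index at most twice. Hence at most $1600m/\kappa$ indices lie in heavy ranges.

The cut between the indices $i$ and $i+1$ is *good* if neither of them lies in a heavy range. At most $0.032m$ cuts are not good. Choose an inclusion-maximal set of good cuts such that each resulting part has at least $\Lambda$ indices. We call these parts *frames*.

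By maximality, a frame with $\ell>4\Lambda$ indices contains more than $\ell/2$ cuts that are not good. Such frames cover at most $0.064m$ indices. The other frames, which we call *short*, therefore contain at least $u/3$ spine cells, and there are at least two frames. Every frame borders on a good cut and so is not heavy. In particular, a short frame has at most $8\Lambda b\le u/\Lambda$ cells.

**Guards and decoys.** For a frame with $\ell$ indices, let $h=\lceil4\kappa\theta\ell\rceil$. Then $h\le5\kappa\theta\ell\le\ell/8$. At each end of the frame that borders on a chosen cut, the $h$ outermost sets $C_i$ form a *guard*, and the next $h$ intervals $I_i$ form a *gap*. The intervals of the remaining indices form the *body*. A frame thus has the layout
$$\text{opening guard},\quad\text{gap},\quad\text{body},\quad\text{gap},\quad\text{closing guard}.$$
The first frame lacks the first two parts, and the last frame lacks the last two.

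A non-spine cell in the body is a *decoy* if the frame has an opening guard without an ancestor of it, or a closing guard without a descendant of it. Let $d$ be the total number of decoys.

**Case 1: $d\le\kappa^2\theta^2u$.** In each frame, keep the spine cells and the body cells that are not decoys.

The kept sets are totally ordered by $\prec$. Indeed, let $x$ be kept in one frame and $y$ in a later frame. Then $x$ equals or precedes a spine cell of its frame, and $y$ equals or follows a spine cell of its frame. So $x\prec y$.

The $2h$ indices next to a good cut do not form a heavy range. A frame therefore has at most $4h\kappa\theta b\le20\kappa^2\theta^2\ell b$ non-spine cells outside its body. In total we keep at least $(1-21\kappa^2\theta^2)u$ cells.

Apply induction to each kept set and combine the schemes by Lemma 9. With $z=\log_\Lambda u\ge5$, we have
$$f(u/\Lambda)-\theta=c_0\big((z-1)^{-1/2}-z^{-1/2}\big)\ge\frac{c_0}{2z^{3/2}}=\frac{\theta^3}{2c_0^2}.$$
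The function $f$ is nonincreasing, and the short frames contain at least $u/3$ kept cells. The gain is thus at least
$$\theta(1-21\kappa^2\theta^2)u+\frac{\theta^3u}{6c_0^2}-c_0\chi(U)\ge\theta u-c_0\chi(U).$$

**Case 2: $d>\kappa^2\theta^2u$.** Apply induction to each set $C_i$ that lies in a body. These *inner* schemes share their labels, and the scheme on $C_i$ has gain at least $\theta b-c_0\chi(C_i)$.

In addition, mark all guard cells and all decoys, and call them *outer* cells. Each guard receives one new label, and so does the set of decoys of each frame. The new labels decrease from left to right and are lower than all inner labels. There are at most $3m/\Lambda\le\Lambda^3$ of them. Since $b\le u/\Lambda$, the number of labels is as claimed.

Call the guards and the bodies *zones*. The relation $\to$ consists of $\prec$, the inner relations, and all pairs $y\to x$ in which $x$ is outer and $y$ is a marked cell of an earlier zone. The last pairs satisfy $t(y)<t(x)$, because either both cells lie in guards or a gap lies between them. By (E1) and (E2), an outer cell can only be exposed by a cell with the same label.

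Fix a route and a frame with $d'$ decoys. We show that the cells of this frame contribute at least
$$d'+\sum_{C_i\subseteq\text{body}}\big(\theta b-c_0\chi(C_i)\big) \tag{5}$$
to the gain of the route. The frame is not heavy, so (5) is at most $(\kappa+1)\theta\ell b\le hb/2$.

If the route misses a guard of the frame, the $hb$ cells of that guard are not exposed. If a jump passes over a gap of the frame, it skips at least $hb-2M\ge hb/2$ cells of the gap. In both situations (5) follows.

So assume that the route meets each guard of the frame, and that no jump passes over a gap of the frame. Then a jump with one end in the body has both ends in the same set $C_i$.

*The decoys.* Suppose that the route contains a decoy $x$ of this frame. If there is an opening guard, let $y$ be the last spine cell before $x$ on the route. None of the steps from $y$ to $x$ is a jump, so $y\prec x$. The cell $y$ lies in the opening guard or is a descendant of it. Thus $x$ has an ancestor in that guard. Symmetrically, $x$ has a descendant in the closing guard if there is one. This contradicts the definition of a decoy. So the route contains none of the $d'$ decoys, and none of them is exposed.

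*The inner schemes.* Let $C_i$ lie in the body. The route cells in $C_i$ are consecutive on the route and form a route of the inner scheme. No route cell $x\notin C_i$ exposes a marked cell $y\in C_i$:

- If $x$ is a spine cell, then $y\prec x$ or $x\prec y$. So (E2) or (E3) fails.
- If $x$ is a decoy of a later frame, then $y\to x$. So (E2) fails.
- If $x$ is a decoy of an earlier frame, then the route visits the opening guard of our frame after $x$. That guard cell is an ancestor of $y$, so (E3) fails.

Hence $C_i$ contributes at least the gain of its inner scheme. This proves (5).

The bodies contain at least $(1-20\kappa\theta)mb\ge(1-21\kappa\theta)u$ spine cells. Summing (5) over the frames gives a gain of at least
$$\kappa^2\theta^2u+\theta(1-21\kappa\theta)u-c_0\chi(U)\ge\theta u-c_0\chi(U).$$

In both cases the recursive calls are on disjoint proper subsets of $U$, so the running time is polynomial. ∎

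### C. The Resulting Assignment

**Theorem 13 (Priority Assignment).** There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Given a DAG with at most $n$ subtasks and a preemptive schedule of length $T$ on $M$ processors, one can compute in polynomial time:

1. for $\log^7n\le K\le n$, a $K$-level assignment with $R(\Pi)\le\big(2-c\sqrt{\log K/\log n}\big)T$;
2. a $3$-level assignment with $R(\Pi)\le(2-c/\log^6n)\,T$.

Both assignments use at most $n^6$ segments.

*Proof.* If $M>n$, any assignment has $R(\Pi)\le T$. Otherwise we turn the schedule into a template and form the cells.

Suppose that a scheme on $\Omega$ has gain at least $\varepsilon|\Omega|-N$, where $0<\varepsilon\le1$. Theorem 8 gives $R(\Pi)\le(2-\varepsilon+1/M)\,\delta N$. Equation (1) gives $R(\Pi)\le(2-1/M)\,\delta N$. The average of the two bounds is
$$R(\Pi)\le(2-\varepsilon/2)\,\delta N\le(2-\varepsilon/2+2n^{-2})\,T. \tag{6}$$

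**Part 1.** Let $\Lambda=\lfloor K^{1/6}\rfloor$. Lemma 12 gives a scheme with at most $\Lambda^5+\Lambda^4\le K-1$ labels. By (3), it satisfies the assumption of (6) with
$$\varepsilon=f(|\Omega|)\ge c_0\sqrt{\frac{\log\Lambda}{6\log n}}.$$

**Part 2.** Let $\Lambda=\lceil48000\log n\rceil$, $\theta=10/\Lambda$ and $\eta=\theta/\Lambda^5$. We show by induction that every set $U$ of $u\ge1$ cells has a scheme with at most two labels and gain at least
$$\eta\big((1-400\theta)^{\log u}\,u-\chi(U)\big).$$
This is trivial for small sets. Otherwise apply Lemma 11. In case (i), the largest split pair has size at least $\eta u$, and we apply Lemma 10 to this pair alone. In case (ii), we apply induction to each $C_i$ and use Lemma 9. The bound follows from $mb\ge(1-400\theta)u$ and $\log b\le\log u-1$.

Since $400\theta\log|\Omega|\le1/2$, the scheme on $\Omega$ has gain at least $\eta|\Omega|/2-N$. So (6) holds with $\varepsilon=\eta/2$, which is of order $1/\log^6n$. ∎

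Applying Theorem 13 to an optimal schedule gives the remaining lower bounds on $\gamma$. This completes the proof of Theorem 3.

## VI. Related Work

Graham [1] proved the factor $2-1/M$ and showed that shorter execution times can lengthen a list schedule. Intra-task priorities for DAG tasks were studied by He et al. [2], [4] and Zhao et al. [3]. The observation that only incomparable subtasks of at least the same priority can delay the envelope is used in [2], [4]. Theorem 8 builds on this observation.

Ueter et al. [5] introduced the two-level prioritization that prompted our question. He et al. [6], [7] derived multi-path bounds for arbitrary work-conserving schedulers, and [7] computes the best path collection by minimum-cost flow. These analyses improve on Graham's bound for many DAGs. By Theorem 4, no analysis that is safe for some two-level assignment in our model has a worst-case ratio below $2$. Adding precedence edges, as in [9], is a different mechanism, and our negative results do not apply to it.

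Limited priority levels are a classical topic for independent recurrent tasks on one resource. Lehoczky and Sha [10] studied the loss caused by mapping periods to a logarithmic grid of levels. Audsley [11] showed how to minimize the number of levels. Davis et al. [12] review the area. We are not aware of an earlier bound on the trade-off between the number of levels and the worst-case ratio of DAG list scheduling.

Svensson [13] showed, under a variant of the Unique Games Conjecture, that non-preemptive schedules within a factor $2-\varepsilon$ of the optimum are hard to compute. That barrier concerns computation. Theorem 6 holds even when an optimal schedule is known, and Theorem 13 takes a schedule as its input.

Lemma 11 is related to the bipartite analogue of Dilworth's theorem by Fox [14] and its multipartite version by Fox and Pham [15]. Those results find large sets that are either completely ordered or completely incomparable, with a necessary logarithmic loss in the second case. We need the ordered sets to cover almost everything, and we avoid the loss by allowing many separated pairs. Removing a maximal non-expanding set, as in the proof of (4), is a standard step in the theory of expanders [16]. The entropy telescoping in Lemma 5 and the Hardy–Littlewood covering argument for good cuts are also standard techniques.

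## VII. Conclusion and Future Work

We have determined when static priority levels improve Graham's factor for preemptive list scheduling with arbitrary ties and early completion. With $n^{o(1)}$ levels the worst-case ratio tends to $2$, even for series-parallel DAGs. With $n^\alpha$ levels, for fixed $0<\alpha\le1$, and priorities on segments, it is at most $2-\Omega(\sqrt\alpha)$.

Three questions remain open. The first is the factor $\sqrt{\log(2/\alpha)}$ between our bounds. The second is whether the positive results hold without cutting subtasks. The third is the trade-off for a fixed number of processors, since $M$ grows in our constructions. The constants in Section V are very small and have not been optimized, so the algorithm establishes the threshold but is not intended for practical use in its present form.
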